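# MINIMAX ACTIVE LEARNING VIA UNNORMALIZED PRIORS: A SHORT PROOF OF THE REDUNDANCY-CAPACITY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shayovitz and Feder showed that the minimax log-loss regret of active learning equals a conditional capacity, and that the optimal learner is a Bayes mixture. This paper gives a short direct proof of their theorem. The prior is replaced by a vector of large weights, chosen so that its total gap to capacity is nearly minimal. Adding one unit of weight to a hypothesis then bounds the regret under that hypothesis in two lines. The bound needs no minimax theorem, no derivative and no capacity-achieving prior. The proof covers arbitrary hypothesis classes and feature spaces, and allows labels of probability zero.

***Index Terms***— Active Learning, Redundancy-Capacity Theorem, Minimax Regret

## 1. INTRODUCTION

An active learner chooses which features to have labeled, and is then judged on a test example. Shayovitz and Feder [1] measure its performance by the worst-case log-loss regret. Their main result, Theorem 3.1, equates the optimal regret with the capacity of the channel from the model parameter to the test label, given everything the learner has seen. It is a conditional form of the theorem of Gallager [2], Ryabko [3], and Davisson and Leon-Garcia [4]. The lower bound on the regret is immediate. The difficulty is to find one learner whose regret is at most the capacity under every hypothesis.

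One approach is to quote a minimax theorem, as in [1] and, for batch learning, in [5]. However, the quoted theorem then supplies the whole difficult direction. It is also needed in a form that allows nonlinear and infinite payoffs.

Another approach moves a capacity-achieving prior slightly toward a point mass. This is the textbook method when there is no training set [6, Ch. 5]. Bondaschi and Gastpar [7] apply it to batch prediction, assuming a maximizing prior and differentiating the conditional mutual information there. However, that prior may give probability zero to a possible training set. The mixture is then undefined on that set, and it cannot be completed arbitrarily (see Section 3).

Komaki [8, Theorem 2] had already overcome this obstacle for finite alphabets, and his is the closest earlier proof. He maximizes over a sequence of compact sets of priors kept away from the boundary. He then differentiates along paths that combine successive maximizers, and controls the boundary terms along subsequences. A finite-alphabet version also appears in [9, Theorem 2]. Its proof, described there as a conditional generalization of an earlier one, is in an appendix that I have not examined.

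The proof below removes the exact maximization, the differentiation and the boundary analysis. Its ingredients have familiar sources:

- Keeping the prior away from the boundary is taken from [8].
- Comparing the best responses before and after one added term, and then showing that they are close, is the "be the leader" device of online learning [10].
- Reducing to finitely many hypotheses by compactness is standard in minimax theory [11].

The contribution is to apply the unit step at a near-minimizer of an *unnormalized* gap to capacity. Section 3 gives the complete proof for finite alphabets, and Section 4 adapts its compactness step to infinite ones.

## 2. MINIMAX LEARNING PROBLEM FORMULATION

Features lie in a measurable space $\mathcal X$, and labels in a finite or countable set $\mathcal Y$. The hypotheses $p(y|x,\theta)$ are indexed by an arbitrary measurable space $\Theta$ and are measurable in $(x,\theta)$. Logarithms are natural.

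A policy $\phi=\{\phi(x_t|x^{t-1},y^{t-1})\}_{t=1}^N$ selects the training features. The test feature $x$ is drawn independently from a distribution $\rho$. A learner observes $z=(x,x^N,y^N)$ and outputs a distribution $q(\cdot|z)$ for the test label. Under $\theta$, the law of $Z$ is

$$\ell_\theta(z)\,\nu(dz),\qquad \ell_\theta(z)=\prod_{t=1}^N p(y_t|x_t,\theta).$$

Here the measure $\nu$ collects the factors $\rho$ and $\phi$, and does not depend on $\theta$. The regret and its minimax value are

$$r(\theta,q)=\mathbf E_\theta\log\frac{p(Y|X,\theta)}{q(Y|Z)}\in[0,\infty],\qquad V(\phi,\rho)=\inf_q\sup_\theta r(\theta,q).$$

The supremum over $\theta$ is also the supremum of the average regret over priors. In the problem posed in [1, Eq. (8)], the prior is chosen separately for each test feature, so the quantity of interest is

$$R=\inf_\phi\ \mathbf E_{x\sim p(x)}\,V(\phi,\delta_x). \tag{1}$$

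For a prior $\pi$, write $I(\pi)=I(Y;\theta|X,X^N,Y^N)$. The conditional law of $Y$ given $Z$ is the mixture

$$q_\pi(y|z)=\frac{\int p(y|x,\theta)\,\ell_\theta(z)\,\pi(d\theta)}{\int \ell_\theta(z)\,\pi(d\theta)}. \tag{2}$$

Where the denominator vanishes, let $q_\pi(\cdot|z)$ be any fixed distribution. Taking expectations in $\log(p/q)=\log(p/q_\pi)+\log(q_\pi/q)$ gives

$$\int r(\theta,q)\,\pi(d\theta)=I(\pi)+\mathbf E_\pi D_{KL}\big(q_\pi(\cdot|Z)\,\|\,q(\cdot|Z)\big). \tag{3}$$

Since divergence is nonnegative, $q_\pi$ minimizes the average regret under $\pi$, and the minimum is $I(\pi)$. This optimality of the mixture is classical [12].

## 3. THE OPTIMAL LEARNER

The theorem is proved for each policy separately, so the minimization over policies needs no further argument.

**Theorem 3.1** (Redundancy-Capacity [1])**.** *For every policy $\phi$ and test distribution $\rho$, an optimal learner exists and*

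$$V(\phi,\rho)=\sup_\pi I(Y;\theta|X,X^N,Y^N). \tag{4}$$

*If this capacity is finite and is achieved by $\pi^*$, then every optimal learner satisfies*

$$q^*(y|x,x^N,y^N)=\int p(y|x,\theta)\,\pi^*(d\theta|x^N,y^N) \tag{5}$$

*at $\nu$-almost every $z$ where the posterior is defined. In particular, taking $\rho=\delta_x$ in (4) gives*

$$R=\inf_\phi\ \mathbf E_x\sup_{\pi(\theta|x)}I(Y;\theta|X=x,X^N,Y^N). \tag{6}$$

Equations (6) and (5) are Eqs. (9) and (10) of [1], with the prior maximized for each $x$ as specified there. If $\mathcal X$, $\mathcal Y$ and $\Theta$ are finite, the information is continuous in $(\phi,\pi)$, so all the extrema are attained.

*Proof.* Let $C=\sup_\pi I(\pi)$. By (3), every learner has $\sup_\theta r(\theta,q)\ge C$. This settles the case $C=\infty$, so assume $C<\infty$.

**Step 1: finitely many hypotheses.** Fix a nonempty finite set $S\subseteq\Theta$ and $\varepsilon>0$. For a weight vector $w\in[1/\varepsilon,\infty)^S$ with total $|w|$, let $q_w$ be the mixture for the prior $w/|w|$. Define the gap

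$$G(w)=\sum_{\eta\in S}w(\eta)\big(C-r(\eta,q_w)\big)=|w|\big(C-I(w/|w|)\big)\in[0,\infty).$$

Choose $w$ with $G(w)\le\inf G+\varepsilon$. Given any $\theta\in S$, let $v$ be $w$ with one unit added at $\theta$. Then

$$\begin{aligned}G(w)-\varepsilon\le G(v)&=\sum_{\eta\in S}w(\eta)\big(C-r(\eta,q_v)\big)+C-r(\theta,q_v)\\&\le G(w)+C-r(\theta,q_v),\end{aligned}$$

where the last inequality holds because $q_w$ minimizes the $w$-weighted regret. Hence $r(\theta,q_v)\le C+\varepsilon$.

Since $w\le v\le(1+\varepsilon)w$, formula (2) gives $q_v\le(1+\varepsilon)q_w$ wherever $\ell_\theta>0$. Therefore

$$r(\theta,q_w)\le r(\theta,q_v)+\log(1+\varepsilon)\le C+2\varepsilon\qquad\text{for every }\theta\in S. \tag{7}$$

**Step 2: all hypotheses.** By (7), any finitely many of the sets

$$K_{\theta,\varepsilon}=\{q:\ r(\theta,q)\le C+2\varepsilon\},\qquad\theta\in\Theta,\ \varepsilon>0,$$

have a common point. For finite $\mathcal X$ and $\mathcal Y$, they are closed subsets of a compact product of simplices, so all of them have a common point. (Section 4 gives the same conclusion for infinite alphabets.) That learner has regret at most $C$ under every $\theta$. This proves (4), and hence (6).

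**Step 3: the form of the learner.** If $q^*$ is optimal and $I(\pi^*)=C$, then (3) gives

$$C\ge C+\mathbf E_{\pi^*}D_{KL}\big(q_{\pi^*}(\cdot|Z)\,\|\,q^*(\cdot|Z)\big).$$

So $q^*=q_{\pi^*}$ almost surely under $\pi^*$. The density of $Z$ with respect to $\nu$ is the denominator of (2), so equality holds $\nu$-almost everywhere that this denominator is positive. This is (5). □

Two examples explain the wording of the theorem. Neither is needed for the proof.

*Undefined posteriors.* If all label probabilities are positive, (5) specifies the optimal learner completely. Otherwise it may not. Take a single feature, $N=1$, and the three label distributions

$$(\tfrac13,\tfrac23,0),\qquad(\tfrac23,\tfrac13,0),\qquad(0,0,1).$$

The training label reveals whether the third hypothesis holds. Thus $I(\pi)$ is $1-\pi(3)$ times the information under $\pi$ conditioned on the first two. It follows that $\pi^*(3)=0$ and $0<C\le\log2$. After the third label the posterior is undefined, and a uniform prediction there incurs regret $\log3>C$ under the third hypothesis. Step 1 never meets this problem, since all its weights are positive.

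*Dependence on the test feature.* Taking $\rho=p(x)$ in (4) solves the problem in [1, Eq. (1)], where one prior serves all test features. Its value can differ from (6). Take $N=0$, $\mathcal X=\Theta=\{1,2,3\}$, uniform $x$ and $y=\mathbf 1\{x=\theta\}$. A single prior gives capacity $H_B(1/3)$, where $H_B$ is the binary entropy, whereas $R=\log 2$. Theorem 3.1 covers both problems.

## 4. INFINITE FEATURE AND LABEL ALPHABETS

Only Step 2 used finiteness of the alphabets. In general, it is enough to use the fact that bounded, closed, convex subsets of a Hilbert space are weakly compact [13, Corollary 3.22]. A family of such sets therefore has a common point whenever each finite subfamily does.

Let $\mu$ be the law of $(Z,Y)$ when the policy $\phi$ is run with all labels drawn independently from a fixed, strictly positive distribution on $\mathcal Y$. Every $\mu$-null set is null under every $\theta$.

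Allow functions $q\ge0$ with $s(z)=\sum_yq(y|z)\le1$. These lie in the unit ball of $L^2(\mu)$. Extend the regret to them by

$$r(\theta,q)=\mathbf E_\theta\sum_y\Big(p\log\frac pq-p+q\Big),\qquad p=p(y|X,\theta),\quad q=q(y|Z). \tag{8}$$

This agrees with the earlier definition when $s=1$.

Each summand in (8) is nonnegative, convex and lower semicontinuous in $q$. The enlarged sets $K_{\theta,\varepsilon}$ are therefore bounded and convex. They are also closed: an $L^2$-convergent sequence has an almost everywhere convergent subsequence, and Fatou's lemma preserves the bounds on $s$ and $r$. By (7) and weak compactness, they have a common point $q$.

It remains to normalize $q$. Where $s>0$, the sum in (8) equals

$$D_{KL}(p\,\|\,q/s)+s-1-\log s\ \ge\ D_{KL}(p\,\|\,q/s),$$

and where $s=0$ it is infinite. So the learner that predicts $q/s$ when $s>0$, and any fixed distribution otherwise, has regret at most $C$ under every $\theta$. This completes Step 2 in general. □

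## 5. DISCUSSION

The difficult direction of the Redundancy-Capacity theorem rests on two properties of a Bayes mixture. It minimizes the weighted regret, and it changes by a factor close to one when its weights do. Unnormalized weights allow both properties to be used at once, because a unit step is large compared with the tolerance $\varepsilon$ and small compared with the weights $1/\varepsilon$. Compactness is used only to remove $\varepsilon$ and to pass from finite subclasses to the whole class.

No topology on the hypotheses or the priors is needed. The theorem therefore applies directly to the continuous linear separator classes of [1], with or without label noise. The convergence rates that [1] states for particular policies on those classes are separate results and are not treated here.

## 6. REFERENCES

[1] S. Shayovitz and M. Feder, "Minimax active learning via minimal model capacity," in *IEEE International Workshop on Machine Learning for Signal Processing*, 2019.

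[2] R. G. Gallager, "Source coding with side information and universal coding," Tech. Rep. LIDS-P-937, MIT, 1979.

[3] B. Ya. Ryabko, "Coding of a source with unknown but ordered probabilities," *Problems of Information Transmission*, vol. 15, no. 2, 1979.

[4] L. D. Davisson and A. Leon-Garcia, "A source matching approach to finding minimax codes," *IEEE Transactions on Information Theory*, vol. 26, no. 2, pp. 166–174, 1980.

[5] S. Vituri and M. Feder, "Universal batch learning under the misspecification setting," arXiv:2405.07252, 2024.

[6] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[7] M. Bondaschi and M. Gastpar, "The conditional regret-capacity theorem for batch universal prediction," arXiv:2508.10282, 2025.

[8] F. Komaki, "Bayesian predictive densities based on latent information priors," *Journal of Statistical Planning and Inference*, vol. 141, 2011; arXiv:1009.5072.

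[9] M. Bondaschi and M. Gastpar, "Batch universal prediction via conditional additive smoothing," arXiv:2610.41859, 2026.

[10] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, vol. 71, no. 3, pp. 291–307, 2005.

[11] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, no. 1, pp. 42–47, 1953.

[12] J. Aitchison, "Goodness of prediction fit," *Biometrika*, vol. 62, pp. 547–554, 1975.

[13] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer, 2011.
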